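# Phantom solutions and well-posedness for systems of generalized mixed quasivariational inclusion problems with a shared constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the well-posedness theory of Ceng, Liou, Yao, Yao and Lo, each of two inclusions is tested at an auxiliary value of the other unknown. We ask when this relaxation approximates the original system. For a compact convex shared constraint with continuous sections and coupling of finite rank (the latter is automatic in finite dimensions), we prove that it does so for all admissible data if and only if the constraint is an affine section of a product. For smooth convex two-player games with a shared resource and strictly monotone interaction, we prove that well-posedness with both players active requires an equilibrium of the uncapacitated game to use exactly the whole capacity. We also prove that deciding well-posedness is coNP-hard, even for a common strongly convex quadratic cost on a polytope with a known unique solution. The last two results use Euclidean norms.

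**Keywords:** Well-posedness, system of generalized mixed quasivariational inclusion problems, shared constraint, phantom solution, bimatrix game.

**2020 MSC:** 49J40, 49K40, 90C31, 91A10.

## 1. Introduction

A problem is well-posed in the sense of Tykhonov [16] when it has exactly one solution and its approximate solutions converge to it. Lin and Chuang [10] studied this property for variational inclusions. Wang and Huang [17] and Wang, Huang and O'Regan [18] treated generalized quasivariational inclusions. For pairs of coupled problems, see Long and Huang [11] and Ceng and Lin [1]. Margiocco, Patrone and Pusillo [12] proved Tykhonov well-posedness for Cournot oligopolies.

In 2017, Ceng et al. [2] considered the following system. For a parameter $p$,

$(\mathrm{SGMQVIP})_p$: find $(x,y)\in S(x,y)\times T(x,y)$ such that
$$
\begin{cases}
0\in G(p,x,y,u)+f(p,x,y)-f(p,u,y),&\forall u\in S(x,y),\\
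0\in F(p,y,x,v)+g(p,x,y)-g(p,x,v),&\forall v\in T(x,y).
\end{cases}
$$

Their approximate solutions $(x^*,y^*)$ have an unusual feature. The first inclusion is tested at $(x^*,y)$ and the second at $(x,y^*)$, where the auxiliary point $(x,y)\in S(x^*,y^*)\times T(x^*,y^*)$ satisfies
$$
d(x,x^*)\le d(x,S(x,y)),\qquad d(y,y^*)\le d(y,T(x,y)).\tag{1.1}
$$
In a game, this allows the players to misjudge each other by as much as the misjudged pair is infeasible. The allowance does not shrink with the tolerance. The characterizations in [2, Section 3] therefore carry an additional hypothesis, which forces the right-hand sides of (1.1) to tend to zero.

This raises a question which, to our knowledge, has not been considered: *for which constraints does (1.1) approximate the right problem, and what does it approximate otherwise?* We study it for shared convex constraints in the sense of Rosen [14], where $S$ and $T$ are the sections of one compact convex set $Q$. We call the spurious limits *phantom solutions*, and we prove three results.

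* Suppose that the sections are continuous and the coupling has finite rank. Then phantom solutions are absent for all data exactly when the unknowns are coupled by affine equations alone. The same condition is necessary and sufficient for the diameter criterion of [2] to hold for all data, and for unique solvability always to imply well-posedness (Theorem 3.6).
* In Euclidean spaces, consider a smooth convex game with a shared resource and strictly monotone interaction. It is never well-posed if it has a nonzero solution that leaves capacity unused. If the uncapacitated game has a unique equilibrium, at most one capacity gives well-posedness with both players active (Theorem 4.2).
* The Nash equilibrium set of any bimatrix game is homeomorphic to the set of phantom solutions of a uniquely solvable quadratic game on a Euclidean polytope. The same construction shows that deciding well-posedness is coNP-hard (Theorem 4.5).

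## 2. Preliminaries

We collect the tools needed below. A multivalued mapping is *closed* if its graph is closed, and *continuous* if it is both upper and lower semicontinuous. For nonempty compact values in a metric space, continuity is the same as continuity in the Hausdorff metric $\mathcal H$. We write $\operatorname{aff}Q$ for the algebraic affine hull of $Q$.

**Lemma 2.1.** *Let $K$ be a compact convex set with nonempty interior in a Euclidean space of positive dimension.*

(i) *The smooth points of $K$, that is, the boundary points with only one supporting hyperplane, are dense in $\partial K$.*

(ii) *Let a nonzero linear functional $\beta$ attain its maximum over $K$ at a smooth point $k_0$. If $\beta(w)<0$, then $k_0+\tau w\in\operatorname{int}K$ for some $\tau>0$.*

(iii) *If $K_n$ are compact convex sets with $\mathcal H(K_n,K)\to0$, and $a_n\to a\in\operatorname{int}K$, then $a_n\in K_n$ for all large $n$.*

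*Proof.* For (i), see [15, Section 2.2].

If (ii) fails, a hyperplane separates the ray $k_0+\mathbf R_+w$ from $\operatorname{int}K$. This gives a nonzero functional $\beta'$, maximal over $K$ at $k_0$, with $\beta'(w)\ge0$. By smoothness $\beta'$ is a positive multiple of $\beta$, a contradiction.

For (iii), let $K$ contain the ball of radius $\rho>0$ about $a$. If $a_n\notin K_n$, separating $a_n$ from $K_n$ gives $\mathcal H(K_n,K)\ge\rho-\|a_n-a\|$. This is impossible for large $n$. □

**Lemma 2.2** ([8]). *A closed mapping from a nonempty compact convex subset of a Euclidean space into itself, with nonempty convex values, has a fixed point.*

**Lemma 2.3** ([7]). *The nonempty sections of a polytope in $\mathbf R^n\times\mathbf R^m$ depend on the fixed variable Lipschitz continuously in the Hausdorff metric.*

**Lemma 2.4** ([3, Corollary 6]; see also [5]). *It is NP-hard to decide whether a bimatrix game with integer payoffs has a Nash equilibrium in which a prescribed row has positive probability.*

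## 3. Well-posedness for systems with a shared convex constraint

Let $X,Y$ be real normed spaces. Let $Q\subseteq X\times Y$ be nonempty, compact and convex, with projections $C\subseteq X$ and $D\subseteq Y$. For $(x,y)\in C\times D$, put
$$
S(x,y)=Q_y:=\{u:(u,y)\in Q\},\qquad T(x,y)=Q^x:=\{v:(x,v)\in Q\}.
$$
Thus $(x,y)\in S(x,y)\times T(x,y)$ means $(x,y)\in Q$.

By *admissible data* we mean a nonempty metric space $P$, a Hausdorff topological vector space $Z$, continuous mappings
$$
f,g:P\times C\times D\to Z,\qquad \hat e:C\to Z,\qquad \bar e:D\to Z,
$$
and closed mappings $G:P\times X\times Y\times X\to2^Z$ and $F:P\times Y\times X\times Y\to2^Z$. The solution set of $(\mathrm{SGMQVIP})_p$ is written $S_p$, and (SGMQVIP) is the whole family.

We first name the auxiliary points in (1.1).

**Definition 3.1.** A point $z=(x,y)\in Q_{y^*}\times Q^{x^*}$ is a *companion* of $z^*=(x^*,y^*)\in Q$ if
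$$
\|x-x^*\|\le d(x,Q_y),\qquad \|y-y^*\|\le d(y,Q^x).\tag{3.1}
$$
It is *proper* if $z\ne z^*$.

Since $x^*\in Q_y$ and $y^*\in Q^x$, condition (3.1) says that $x^*$ is a nearest point to $x$ in $Q_y$, and $y^*$ is a nearest point to $y$ in $Q^x$. A companion that lies in $Q$ equals $z^*$. Hence a proper companion satisfies
$$
z\notin Q,\qquad x\ne x^*,\qquad y\ne y^*.\tag{3.2}
$$

For $\varepsilon\ge0$, let $A(p,\varepsilon)$ be the set of all $z^*\in Q$ having a companion $(x,y)$ such that
$$
\begin{cases}
0\in G(p,x^*,y,u)+f(p,x^*,y)-f(p,u,y)+[0,\varepsilon]\hat e(x^*),&\forall u\in Q_{y^*},\\
0\in F(p,y^*,x,v)+g(p,x,y^*)-g(p,x,v)+[0,\varepsilon]\bar e(y^*),&\forall v\in Q^{x^*}.
\end{cases}\tag{3.3}
$$
The approximating solution set of [2] is
$$
\Omega_p(\delta,\varepsilon)=\bigcup_{d(p',p)\le\delta}A(p',\varepsilon).
$$

**Definition 3.2** ([2]). An *approximating solution sequence* at $p$ is a sequence $z_n^*\in A(p_n,\varepsilon_n)$ with $p_n\to p$ and $0<\varepsilon_n\to0$. The family (SGMQVIP) is *well-posed* if every $S_p$ is a single point, to which all such sequences converge. It is *well-posed in the generalized sense* if every $S_p$ is nonempty and contains a cluster point of each such sequence.

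Put $\widetilde S_p=A(p,0)$. Every point is its own companion, so $S_p\subseteq\widetilde S_p$. The points of $\widetilde S_p\setminus S_p$ are the *phantom solutions*.

**Proposition 3.3.** *Assume that $S,T$ are continuous and the data are admissible. Then the following hold.*

(i) *$\bigcap_{\delta,\varepsilon>0}\Omega_p(\delta,\varepsilon)=\widetilde S_p$ for every $p$.*

(ii) *$\widetilde S_p$ is a single point if and only if*
$$
\Omega_p(\delta,\varepsilon)\ne\emptyset\quad\forall\delta,\varepsilon>0,\qquad \operatorname{diam}\Omega_p(\delta,\varepsilon)\to0\ \text{ as }(\delta,\varepsilon)\to(0,0).\tag{3.4}
$$

(iii) *(SGMQVIP) is well-posed in the generalized sense if and only if $\widetilde S_p=S_p\ne\emptyset$ for all $p$. It is well-posed if and only if, in addition, these sets are single points.*

*Proof.* Each point of $\widetilde S_p$ gives a constant approximating solution sequence. We show that, conversely, each approximating solution sequence $\{z_n^*\}$ at $p$ has a cluster point in $\widetilde S_p$.

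Let $z_n$ be the corresponding companions. By compactness we may assume $z_n^*\to z^*\in Q$ and $z_n\to z$. Since $Q$ is closed, $z\in Q_{y^*}\times Q^{x^*}$. Continuity of $S$ and $T$ lets us pass to the limit in (3.1), so $z$ is a companion of $z^*$.

Given $u\in Q_{y^*}$, choose $u_n\in Q_{y_n^*}$ with $u_n\to u$. For some $t_n\in[0,\varepsilon_n]$,
$$
f(p_n,u_n,y_n)-f(p_n,x_n^*,y_n)-t_n\hat e(x_n^*)\in G(p_n,x_n^*,y_n,u_n).
$$
As $G$ is closed, the first line of (3.3) holds with $\varepsilon=0$. The second line follows in the same way. Thus $z^*\in\widetilde S_p$.

These two facts give (iii). They also give (i), because every point of the intersection yields a constant approximating solution sequence.

If (3.4) holds, approximating solution sequences exist, so $\widetilde S_p$ is nonempty, and by (i) it has diameter zero. If $\widetilde S_p$ is a single point, every approximating solution sequence converges to it, which gives (3.4). □

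It remains to decide when proper companions exist. From a point $(x,y)\in(C\times D)\setminus Q$ one can always form the two nearest points $x^*$ and $y^*$. The difficulty is to arrange that $(x^*,y^*)\in Q$.

**Definition 3.4.** The set $Q$ has *coupling of finite rank* if there is a continuous linear mapping $B:Y\to\mathbf R^l$ such that
$$
(x,y)\in Q,\quad y'\in D,\quad By'=By\quad\Longrightarrow\quad(x,y')\in Q.
$$

This holds for every $Q$ if $\dim Y<\infty$. In arbitrary normed spaces, it holds whenever $Q$ is cut out of a product by finitely many continuous affine equations and inequalities.

**Proposition 3.5.** *Assume that $T$ is continuous and $Q$ has coupling of finite rank. If $Q\ne(C\times D)\cap\operatorname{aff}Q$, then some point of $Q$ has a proper companion.*

*Proof.* Put $K(x)=B(Q^x)$, $D'=B(D)$ and $Q'=\{(x,By):(x,y)\in Q\}$. These sets are compact and convex, and $K(\cdot)$ is continuous. For $(x,y)\in C\times D$,
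$$
(x,y)\in Q\iff By\in K(x).\tag{3.5}
$$

*Step 1: a section of full dimension.* Let
$$
V=\operatorname{aff}Q',\qquad E=\{k\in\mathbf R^l:(0,k)\in V-V\}.
$$
For $x\in C$, the set $L(x)=\{k:(x,k)\in V\}$ is a coset of $E$ containing $K(x)$.

By convexity, $V-V=\bigcup_{t>0}t(Q'-Q')$. So each vector of $E$ is a multiple of the difference of two points of a single set $K(x)$. Choose such an $x$ for each vector of a basis of $E$, and let $\bar x$ be the average of the chosen points. If $E=\{0\}$, take any $\bar x\in C$. Since $Q'$ is convex, $K(\bar x)$ contains a parallelepiped whose edges span $E$. Thus it has an interior point $\bar k$ relative to $L(\bar x)$.

*Step 2: a smooth boundary point.* Take $(x',y')\in\big((C\times D)\cap\operatorname{aff}Q\big)\setminus Q$ and put $k'=By'$. By (3.5), $(x',k')\in V\setminus Q'$. Since $Q'$ is closed, there is $\lambda\in(0,1)$ with
$$
(x,k''):=(1-\lambda)(x',k')+\lambda(\bar x,\bar k)\in V\setminus Q'.
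$$
Fix this $x\in C$, and write $K=K(x)$ and $L=L(x)$. From now on, interiors and boundaries are relative to $L$. We have
$$
K\supseteq(1-\lambda)K(x')+\lambda K(\bar x),\qquad D'\supseteq(1-\lambda)k'+\lambda K(\bar x).
$$
The first inclusion gives $\operatorname{int}K\ne\emptyset$. The second gives $k''\in U:=\operatorname{int}(D'\cap L)$.

Since $k''\notin K$, we have $\dim L\ge1$. The open convex set $U$ contains both $k''$ and $\operatorname{int}K$, so it meets $\partial K$. By Lemma 2.1(i), it contains a smooth point $k_0$ of $K$.

Let $\beta\ne0$ be a linear functional on $E$ with $\beta(k-k_0)\le0$ for all $k\in K$. Choose $k_1\in U$ with $\beta(k_1-k_0)>0$.

*Step 3: the two nearest points.* Choose $y_0,y_1\in D$ with $By_i=k_i$. By (3.5), $(x,y_0)\in Q$. For $0<t<1$, put
$$
y_t=(1-t)y_0+ty_1\in D,\qquad k_t=By_t\in L.
$$
Let $x_t^*$ be a nearest point to $x$ in $Q_{y_t}$, and let $y_t^*$ be a nearest point to $y_t$ in $Q^x$. Fix $x_1\in Q_{y_1}$. Then $(1-t)x+tx_1\in Q_{y_t}$ and $y_0\in Q^x$, so
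$$
\|x_t^*-x\|\le t\|x_1-x\|,\qquad \|y_t^*-y_t\|\le t\|y_1-y_0\|.
$$
Hence the vectors $w_t=(By_t^*-k_t)/t\in E$ are bounded. Since $By_t^*\in K$,
$$
\beta(w_t)\le-\beta(k_1-k_0)<0.
$$
Let $t\to0$ along a sequence on which $w_t\to w$. Then $\beta(w)<0$, and Lemma 2.1(ii) gives $\tau>0$ with $k_0+\tau w\in\operatorname{int}K$.

The cosets $L(x_t^*)$ and $L$ both contain $k_t$, so $K(x_t^*)\subseteq L$. Moreover $\mathcal H(K(x_t^*),K)\to0$. By Lemma 2.1(iii),
$$
k_t+\tau w_t\in K(x_t^*)
$$
for all small $t$ in the sequence. Fix such a $t\le\tau$. Since also $k_t\in K(x_t^*)$, convexity yields
$$
By_t^*=k_t+tw_t\in K(x_t^*).
$$
By (3.5), $(x_t^*,y_t^*)\in Q$.

The points $(x,y_t^*)$ and $(x_t^*,y_t)$ lie in $Q$ by construction. Therefore $(x,y_t)$ is a companion of $(x_t^*,y_t^*)$. It is proper because $w_t\ne0$. □

**Theorem 3.6.** *Let $Q$ be compact and convex. Assume that*

(i) *$S$ and $T$ are continuous;*

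(ii) *$Q$ has coupling of finite rank.*

*Then the following statements are equivalent.*

(a) *$Q=(C\times D)\cap\operatorname{aff}Q$.*

(b) *$Q_{y^*}\times Q^{x^*}\subseteq Q$ for every $(x^*,y^*)\in Q$.*

(c) *No point of $Q$ has a proper companion.*

(d) *For all admissible data and all $p$, $S_p=\bigcap_{\delta,\varepsilon>0}\Omega_p(\delta,\varepsilon)$.*

(e) *For all admissible data, (SGMQVIP) is well-posed if and only if (3.4) holds for every $p$.*

(f) *For all admissible data, unique solvability for every $p$ implies well-posedness.*

(g) *For all admissible data, solvability for every $p$ implies well-posedness in the generalized sense.*

*Proof.* If $(x^*,y^*)\in Q$ and $(x,y)\in Q_{y^*}\times Q^{x^*}$, then
$$
(x,y)=(x,y^*)+(x^*,y)-(x^*,y^*)\in(C\times D)\cap\operatorname{aff}Q.
$$
So (a) implies (b). By (3.2), (b) implies (c). By Proposition 3.5, (c) implies (a).

If (c) holds, then $\widetilde S_p=S_p$ for all data, and (d)–(g) follow from Proposition 3.3.

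Now suppose that $(a,b)$ is a proper companion of $(a^*,b^*)$. By (3.2), $a\ne a^*$ and $b\ne b^*$. Choose a continuous linear functional $\ell$ on $Y$ with $\ell(b-b^*)=1$. Let $P$ be a single point, $Z=\mathbf R$, $f=g=0$ and $\hat e=\bar e=-1$. Define
$$
G(p,x,y,u)=\{\|x-a+\ell(y-b^*)(a-a^*)\|\},\qquad F(p,y,x,v)=\{\|y-b^*\|\}.
$$
These data are admissible, and $S_p=\{(a,b^*)\}$. On the other hand,
$$
G(p,a^*,b,u)=F(p,b^*,a,v)=\{0\}.
$$
Hence $(a^*,b^*)$ is a phantom solution, and (d), (f) and (g) fail.

Finally, replace $G$ by
$$
G(p,x,y,u)=\{\|x-a^*\|+\|y-b\|\}.
$$
Then $\widetilde S_p=\{(a^*,b^*)\}$, so (3.4) holds, whereas $S_p=\emptyset$. Thus (e) fails as well. □

**Remark 3.7.**

(a) Applied to constant sequences, hypothesis (iv) of [2, Proposition 3.4 and Theorems 3.7, 3.10, 3.11] gives the inclusion in Theorem 3.6(b) at the approximate solutions concerned. Conversely, Theorem 3.6(b) implies that hypothesis. Our results therefore do not contradict [2]. They show that, in our setting and as a condition on $Q$ alone, the hypothesis is necessary for each of those four results.

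(b) Relations with property (b) are called difunctional, following Riguet [13]. In finite dimensions, if $Q$ has interior points, condition (a) reduces to $Q=C\times D$. Although companions depend on the norms, condition (a) does not.

(c) If the right-hand sides of (3.1) are multiplied by any $\kappa\in[0,1)$, proper companions disappear for every $Q$, since $d(x,Q_y)\le\|x-x^*\|$. The constant $1$ in (1.1) is thus critical.

(d) We do not know whether assumption (ii) can be dropped when both spaces are infinite-dimensional.

## 4. Well-posedness for games with resource constraints

The data in the last proof were designed to produce a phantom solution. We now show that phantom solutions occur in standard games.

In this section the spaces are Euclidean, and inequalities between vectors are componentwise. We take $P=\{p\}$, $Z=\mathbf R$, $G=F=[0,\infty)$ and $\hat e=\bar e=-1$, and we omit $p$ from $f$ and $g$. Then $S_p$ is the set of generalized Nash equilibria for the costs $f,g$. A point $z^*\in Q$ belongs to $\widetilde S_p$ exactly when it has a companion $(x,y)$ with
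$$
x^*\in\operatorname*{argmin}_{u\in Q_{y^*}}f(u,y),\qquad y^*\in\operatorname*{argmin}_{v\in Q^{x^*}}g(x,v).\tag{4.1}
$$

A *resource function* is a convex function $c:\mathbf R^n\times\mathbf R^m\to\mathbf R$ such that $c(0)=0$ and every subgradient at every $z\ge0$ has only positive entries. An example is the maximum of finitely many linear forms with positive coefficients. Such a function is strictly increasing on the nonnegative orthant. For a capacity $r>0$, the set
$$
Q(r)=\{z\ge0:c(z)\le r\}
$$
is compact and convex.

**Proposition 4.1.** *Let $Q=Q(r)$. Assume that $f,g$ are continuous on the nonnegative orthant, with $f$ convex in $x$ and $g$ convex in $y$. Then at least one of the following holds.*

(i) *Some $z^*\in S_p$ satisfies $c(z^*)=r$.*

(ii) *Some $z^*\in Q$ with $c(z^*)<r$ satisfies (4.1) for a proper companion $z\ge z^*$.*

*Proof.* Let $\Delta_n,\Delta_m$ be the unit simplices. For $(z^*,\alpha,\beta)\in Q\times\Delta_n\times\Delta_m$, there are unique $s,t\ge0$ with
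$$
c(x^*+s\alpha,y^*)=r=c(x^*,y^*+t\beta).
$$
Being bounded and unique, they depend continuously on $(z^*,\alpha,\beta)$. Put $x=x^*+s\alpha$ and $y=y^*+t\beta$. Assign to $(z^*,\alpha,\beta)$ the product of the three sets
$$
\operatorname*{argmin}_{(u,v)\in Q}\{f(u,y)+g(x,v)\},\quad
\Big\{\frac{\gamma_X}{\|\gamma_X\|_1}:\gamma\in\partial c(x^*,y)\Big\},\quad
\Big\{\frac{\gamma_Y}{\|\gamma_Y\|_1}:\gamma\in\partial c(x,y^*)\Big\},
$$
where $\gamma=(\gamma_X,\gamma_Y)$.

These sets are nonempty and convex; each of the last two is the intersection of a simplex with a convex cone. The mapping is closed, because $f,g$ are continuous and $\partial c$ is closed, locally bounded and positive on the orthant. By Lemma 2.2, it has a fixed point $(z^*,\alpha,\beta)$.

The first component of the fixed-point relation gives (4.1). The second gives $\gamma\in\partial c(x^*,y)$ such that $x-x^*$ is a nonnegative multiple of $\gamma_X$. For $u\in Q_y$,
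$$
\langle\gamma_X,u-x^*\rangle\le c(u,y)-c(x^*,y)\le0.
$$
Hence $x^*$ is the projection of $x$ onto $Q_y$. In the same way, $y^*$ is the projection of $y$ onto $Q^x$. So $z=(x,y)\ge z^*$ is a companion of $z^*$.

If $c(z^*)=r$, then $s=t=0$ and (i) holds. Otherwise $s,t>0$ and (ii) holds. □

**Theorem 4.2.** *Let $c$ be a resource function and let $f,g$ be continuously differentiable. Assume that, on the nonnegative orthant,*

(i) *$f$ is convex in $x$ and $g$ is convex in $y$;*

(ii) *each $\partial f/\partial x_i$ is either strictly increasing in all coordinates of $y$ or strictly decreasing in all of them, and likewise for each $\partial g/\partial y_j$ as a function of $x$.*

*Suppose that the game on $Q(r)$ is well-posed, with solution $\bar z=(\bar x,\bar y)\ne0$. Then $c(\bar z)=r$. If both $\bar x$ and $\bar y$ are nonzero, then $\bar z$ is also a Nash equilibrium of the uncapacitated game on $\mathbf R^n_+\times\mathbf R^m_+$.*

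*In particular, if the uncapacitated game has a unique equilibrium $z^0$, then well-posedness with both players active is possible only for $r=c(z^0)$.*

*Proof.* Points of $\widetilde S_p$ give constant approximating solution sequences, so $\widetilde S_p=S_p=\{\bar z\}$.

Suppose that $c(\bar z)<r$. By Proposition 4.1, $\bar z$ satisfies (4.1) for a proper companion $(x,y)\ge\bar z$. By symmetry we may assume $\bar x_i>0$ for some $i$. Small changes of this coordinate in either direction stay in $Q_{\bar y}$. The point $\bar x$ minimizes both $f(\cdot,\bar y)$ and $f(\cdot,y)$ on $Q_{\bar y}$, so
$$
\frac{\partial f}{\partial x_i}(\bar x,\bar y)=0=\frac{\partial f}{\partial x_i}(\bar x,y).
$$
This contradicts (ii), since $y\ge\bar y$ and $y\ne\bar y$. Thus $c(\bar z)=r$.

For the second assertion we use Rosen's normalized equilibria [14]. For each $\lambda>0$, Lemma 2.2 gives a fixed point in $Q$ of
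$$
(x,y)\mapsto\operatorname*{argmin}_{(u,v)\in Q}\{f(u,y)+\lambda g(x,v)\}.
$$
This point belongs to $S_p$, so it equals $\bar z$. Therefore
$$
f(\bar z)+\lambda g(\bar z)\le f(u,\bar y)+\lambda g(\bar x,v),\qquad\forall(u,v)\in Q,\ \forall\lambda>0.
$$
Letting $\lambda\to0$, we see that $\bar x$ minimizes $f(\cdot,\bar y)$ on $C=\{u\ge0:c(u,0)\le r\}$.

If $\bar y\ne0$, then $c(\bar x,0)<r$, so $C$ is a neighborhood of $\bar x$ in $\mathbf R^n_+$. By convexity, $\bar x$ minimizes $f(\cdot,\bar y)$ on all of $\mathbf R^n_+$. Dividing by $\lambda$ and letting $\lambda\to\infty$ gives the corresponding statement for $\bar y$ when $\bar x\ne0$. □

**Example 4.3.** Consider the Cournot duopoly
$$
f=x(x+y-3),\qquad g=y(x+y-3),\qquad c=x+y.
$$
The uncapacitated best reply is $b(t)=\max\{0,(3-t)/2\}$. We show that the game is well-posed if and only if $r=2$.

If $r<2$, all points of the line $x+y=r$ near $(r/2,r/2)$ are solutions, so uniqueness fails.

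Let $r\ge2$. A solution satisfies $x\le b(y)\le3/2$ and $y\le b(x)\le 3/2$, hence $2x+y\le3$ and $x+2y\le3$. If $x+y=r$, these inequalities force $(x,y)=(1,1)$. If $x+y<r$, then $x=b(y)$ and $y=b(x)$, with the same result. So $S_p=\{(1,1)\}$.

The proper companions are the points $(x,y)\in[0,r]^2$ with $x+y>r$, and the corresponding point is $z^*=(r-y,r-x)$. For these, (4.1) reads $b(y)=r-y$ and $b(x)=r-x$. These equations force $x=y=\min\{2r-3,r\}$, and then $x+y>r$ exactly when $r>2$.

Thus there is no phantom solution for $r=2$. For every $r>2$ there is exactly one, namely
$$
(s,s),\qquad s=\max\{3-r,0\}.
$$
Lemma 2.3 and Proposition 3.3 give the claim. The phantom solution persists however large the capacity is.

**Example 4.4.** Theorem 4.2 does not extend to arbitrary convex constraints. Let $Q$ be the unit disc, $f=(x-y/2)^2$ and $g=(y+x/2)^2$. A solution satisfies $|x|\le|y|/2$ and $|y|\le|x|/2$, so $S_p=\{0\}$.

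Suppose that (4.1) holds for a proper companion $(x,y)$. Since $(x,y)\in[-1,1]^2\setminus Q$, we have $xy\ne0$. The nearest-point conditions give
$$
xx^*\ge0,\qquad yy^*\ge0,\qquad |x^*|<|x|,\qquad |y^*|<|y|.
$$
Both minimizers in (4.1) are therefore interior, so $x^*=y/2$ and $y^*=-x/2$. Then $xy\ge0$ and $xy\le0$, a contradiction.

Hence the game is well-posed. After a translation, it is a well-posed game with strictly monotone interaction and a positive interior solution.

Finally, we show how complicated the phantom solutions can be.

**Theorem 4.5.** *Consider games on Euclidean polytopes for which $f=g$ is a strongly convex quadratic function and $S_p=\{0\}$.*

(i) *The Nash equilibrium set of any bimatrix game is homeomorphic to the set of phantom solutions of a game in this class.*

(ii) *Deciding whether a game in this class with integer data is well-posed is coNP-hard.*

*Proof.* Let $M,N$ be the $n\times m$ payoff matrices of the row and column players. After adding a constant, we may assume that all entries exceed $1$. Let $\mathbf 1$ denote a vector of ones, and put
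$$
\Lambda=\{(x,y)\ge0:\ My\le\mathbf 1,\ N^\top x\le\mathbf 1,\ \langle x,\mathbf 1-My\rangle=\langle y,\mathbf 1-N^\top x\rangle=0\}.
$$
This is the complementarity system underlying the method of Lemke and Howson [9]. At a nonzero point of $\Lambda$, both $x$ and $y$ are nonzero. Normalizing them maps $\Lambda\setminus\{0\}$ homeomorphically onto the Nash equilibrium set, with inverse
$$
(\sigma,\tau)\mapsto\Big(\frac{\sigma}{\sigma^\top N\tau},\ \frac{\tau}{\sigma^\top M\tau}\Big).
$$

*Step 1: $\Lambda$ is a set of companions.* Consider the polytope
$$
R=\{(x,y)\ge0:\ x+My\le\mathbf 1,\ N^\top x+y\le\mathbf 1\}.
$$
The points $(x,0)$ and $(0,y)$ both lie in $R$ exactly when $x,y\ge0$, $N^\top x\le\mathbf 1$ and $My\le\mathbf 1$. Indeed, these inequalities force all coordinates of $x$ and $y$ to be less than $1$.

For such $x$ and $y$, the section $R_y$ coincides near $0$ with the box $\{u:0\le u\le\mathbf 1-My\}$. The origin is the projection of $x$ onto $R_y$ if and only if $\langle x,u\rangle\le0$ for all $u\in R_y$. This means that $x_i=0$ whenever $(My)_i<1$. The same argument applies to $y$ and $R^x$. So $\Lambda$ is precisely the set of companions of the origin in $R$.

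*Step 2: recording the companion.* Fix $I\subseteq\{1,\dots,n\}$ and $J\subseteq\{1,\dots,m\}$. Let the first player choose $(x,\xi)$ and the second choose $(y,\eta)$, with
$$
Q=\{((x,\xi),(y,\eta)):\ (x,y)\in R,\ \xi\in[0,1]^J,\ \eta\in[0,1]^I\}.
$$
Give both players the strongly convex cost
$$
\Phi=\sum_{i=1}^n(x_i^2+2x_i)+\sum_{j=1}^m(y_j^2+2y_j)+\sum_{j\in J}(\xi_j-y_j)^2+\sum_{i\in I}(\eta_i-x_i)^2.
$$
Since $\eta\le\mathbf 1$, we have $\partial\Phi/\partial x_i>0$ whenever $x_i>0$. Every nonempty section of $R$ contains $0$. Hence, for any $(y,\eta)\in D$, the first player's unique minimizer on any nonempty section of $Q$ is $(0,y_J)$. Likewise, the second player's unique minimizer against $(x,\xi)\in C$ is $(0,x_I)$. It follows that $S_p=\{0\}$.

Euclidean projection onto a product acts on each factor separately. A companion in $Q$ therefore consists of a companion in $R$, with the coordinates $\xi,\eta$ unchanged. By Step 1 and (4.1),
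$$
\widetilde S_p=\{((0,y_J),(0,x_I)):(x,y)\in\Lambda\}.\tag{4.2}
$$

Taking $I$ and $J$ to be the full index sets proves (i).

For (ii), take $I=\{i\}$ and $J=\emptyset$. By (4.2), Lemma 2.3 and Proposition 3.3, the game is well-posed if and only if no Nash equilibrium of $(M,N)$ uses row $i$. The construction takes polynomial time, so Lemma 2.4 gives the result. □

**Remark 4.6.**

(a) It is well known that a binding shared constraint usually produces many equilibria; see [4, 6, 14]. The second half of the proof of Theorem 4.2 rests on that idea. The new assertion is that well-posedness in the sense of [2] also fails when the constraint does not bind. Without auxiliary points, compactness would make every uniquely solvable game in Example 4.3 and Theorem 4.5 well-posed.

(b) Consider the constrained optimization problem of [2, Section 4] with $P$ a single point and the scalar objective $H\equiv\{0\}$. If the system has a unique solution, that problem is well-posed at this solution exactly when the system is well-posed. Hence Example 4.3 for $r\ge2$ and Theorem 4.5(ii) also apply to optimization problems with such systems as constraints.
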